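# The Exact Price of Hiding a Halfspace under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction server can resist model extraction by returning some wrong labels. Chandrasekaran, Chaudhuri, Giacomelli, Jha and Yan suggested that such protection must cost accuracy, and singled out model randomization as a promising way to obtain it. We determine the cost for homogeneous halfspaces, Gaussian inputs, and an adversary who wants the weight vector.

If the server's expected error rate is $\eta$, the best expected cosine that the adversary can guarantee with the true weights is exactly $\max(1-3\eta,0)$, in every dimension $d\ge2$. The optimal defense uses a majority vote of three halfspaces. The matching attack comes within $\xi$ of this value with $O(d/\xi^2)$ random queries. Model randomization is strictly weaker, and its exact trade-off is set by the Goemans–Williamson constant.

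When the error rate must be at most $\eta$ in every deployment, complete protection still costs exactly $1/3$. For this stricter budget we find the whole trade-off when $d=3$, and find it on an interval ending at $1/3$ for all $d\ge3$.

## 1 Introduction

In Machine Learning-as-a-Service (MLaaS), clients pay to query a model whose parameters are secret. A dishonest client can use the answers to reconstruct those parameters [11, 13]. Chandrasekaran et al. [4] connected this attack to active learning and examined two defenses for halfspaces.

The first defense flips each label with a fixed probability, and repeated queries defeat it. The second redraws the weights from a Gaussian for each query [1]. For isotropic covariance, they defeat it by averaging randomly chosen labeled instances. They suggest that there is "no free lunch" for the defender and leave the question to future work.

We ask how far these attacks can be improved when the server may use *any* defense with error rate $\eta$. Throughout, halfspaces pass through the origin and honest inputs are standard Gaussian. The adversary outputs a unit vector $\hat w$, and we call $\langle\hat w,w^*\rangle$ its *alignment* with the true weights $w^*$. Alignment determines the geometric error of [4], since
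$$\|\hat w-w^*\|^2=2-2\langle\hat w,w^*\rangle .$$
A blind guess has expected alignment $0$.

| Defense with expected error rate $\eta$ | Best expected alignment | Cost of complete protection |
|---|---|---|
| Constant-rate flipping [4] | $1$ for $\eta<1/2$ | $1/2$ |
| Best model randomization (Theorem 4) | $\max(1-2\eta/\alpha,0)$ | $\alpha/2\approx0.439$ |
| Best defense (Theorems 1 and 2) | $\max(1-3\eta,0)$ | $1/3$ |

*Table 1: Accuracy versus protection. Here $\alpha\approx0.8786$ is the Goemans–Williamson constant.*

**Three halfspaces stop every attack.** The server hides $w^*$ in a secret equilateral triangle and answers by majority vote. If the triangle lies on a great circle, the answers are right two thirds of the time. Yet for a uniformly random target, unlimited queries give no better expected alignment than a guess.

**No defense does better.** The standard attack against arbitrary defenses is empirical risk minimization, whose guarantee is an angle of $2\pi\eta$ [8]. This promises positive alignment only for $\eta<1/4$. Our attack reaches the optimal threshold $1/3$ and the whole line $1-3\eta$, without knowing the defense or $\eta$. It rests on a sharp inequality for distributions on the sphere.

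**Model randomization is not optimal.** Against all mixtures of halfspaces, a randomized form of the averaging attack of [4] is already the best possible. It achieves more than any attack can achieve against the best defense.

*Paper structure.* Section 2 recalls background. Section 3 defines the problem and gives the attack. Section 4 constructs the defenses and treats strict error budgets. Sections 5–7 contain limitations, related work and conclusions. The longer proofs are in Appendix A.

## 2 Learning Halfspaces

For $u\in\mathbb S^{d-1}$, let $f_u(x)=\operatorname{sign}\langle u,x\rangle$. Write $\theta(u,v)$ for the angle between $u$ and $v$, and put $K(t)=\frac2\pi\arcsin t$. Unless stated otherwise, $x\sim N(0,I_d)$, and constants in $O(\cdot)$ are absolute.

**Fact 1.** $\Pr[f_u(x)\ne f_v(x)]=\theta(u,v)/\pi$. Equivalently, $\mathbb E[f_u(x)f_v(x)]=K(\langle u,v\rangle)$.

**Fact 2** ([9]). The constant $\alpha=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}$ lies in $(0.878,0.879)$, and the minimum is attained at $\theta_*\approx2.33$. Hence $K(t)\le1-\alpha(1-t)$ on $[-1,1]$.

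**Fact 3** (see [5]). Take $q$ independent samples and a class of events of VC dimension $O(d)$. The largest gap between empirical and true probabilities is $O(\sqrt{d/q})$ in expectation. It is $O(\sqrt{(d+\log(1/\delta))/q})$ with probability $1-\delta$. This applies to the events $\{f_u(x)\ne y\}$ and $\{f_u(x)\ne f_v(x)\}$.

## 3 Model Extraction

### 3.1 Extraction from a defended server

**Definition 1 (Defense).** Given $w^*$, a defense draws a function $g:\mathbb R^d\to[-1,1]$ once, at deployment. It answers each query $x$ with an independent label in $\{\pm1\}$ of mean $g(x)$. Put
$$L_g(u)=\tfrac12\,\mathbb E_x[1-g(x)f_u(x)].$$
The defense has *average budget* $\eta$ if $\mathbb E_g L_g(w^*)\le\eta$ for all $w^*$. It has *strict budget* $\eta$ if $L_g(w^*)\le\eta$ almost surely for all $w^*$.

The defenses of [4] are those in which $w^*$ determines $g$. For them the two budgets coincide.

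**Definition 2 (Value).** An adversary makes finitely many arbitrary, adaptive queries and outputs $\hat w\in\mathbb S^{d-1}$. The *value* of a class of defenses is the supremum of all $\kappa$ such that some adversary achieves $\mathbb E\langle\hat w,w^*\rangle\ge\kappa$ for every $w^*$ and every defense in the class.

Each of our impossibility results uses one public defense and a uniformly random $w^*$. Letting the adversary depend on the defense therefore changes none of our bounds.

### 3.2 An attack against every defense

The key step bounds how strongly random halfspaces can agree when their normal vectors nearly cancel.

**Proposition 1.** *Let $u,u'$ be independent samples from a distribution $\nu$ on $\mathbb S^{d-1}$ with mean $m$. Then*
$$\mathbb E\,K(\langle u,u'\rangle)\le\Big(\frac{1+2\|m\|}{3}\Big)^2 .$$

The proof is in Appendix A.1. For $m=0$, it says that the mean angle between $u$ and $u'$ is at least $80^\circ$. An equilateral triangle on a great circle gives equality.

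**Proposition 2.** *Let $P$ be any distribution of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$. Put*
$$L(u)=\Pr_P[f_u(x)\ne y],\qquad \Delta=\sup_{u,v}\big|\mathbb E_P[f_u(x)f_v(x)]-K(\langle u,v\rangle)\big|.$$
*There is a vector $c$ with $\|c\|\le1$ such that $\langle c,u\rangle\ge1-3L(u)-\frac94\Delta$ for all $u\in\mathbb S^{d-1}$.*

*Proof.* Let $\nu$ be finitely supported with mean $m$, and put $S(x)=\mathbb E_{u\sim\nu}f_u(x)$. By Cauchy–Schwarz and Proposition 1,
$$1-2\,\mathbb E_\nu L=\mathbb E_P[yS(x)]\le\sqrt{\mathbb E K(\langle u,u'\rangle)+\Delta}\le\frac{1+2\|m\|}3+\frac32\Delta .$$
Thus $\|m\|+3\,\mathbb E_\nu L\ge1-\frac94\Delta$. For any finite $U\subset\mathbb S^{d-1}$, the minimax theorem gives
$$\max_{\|c\|\le1}\min_{u\in U}\big[\langle c,u\rangle+3L(u)\big]=\min_{\nu\text{ on }U}\big[\|m\|+3\,\mathbb E_\nu L\big]\ge1-\tfrac94\Delta .$$
Compactness of the unit ball yields one $c$ that works for all $u$. ∎

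> **Algorithm 1.**
> 1. Query independent Gaussian points $x_1,\dots,x_q$.
> 2. Let $\hat L(u)$ be the fraction of answers that disagree with $f_u$.
> 3. Choose $c$ in the unit ball to maximize $\inf_u[\langle c,u\rangle+3\hat L(u)]$.
> 4. Output $\pm c/\|c\|$ with probabilities $(1\pm\|c\|)/2$. If $c=0$, output a uniform unit vector.

**Theorem 1.** *For every $w^*$ and every defense with average budget $\eta$, Algorithm 1 achieves*
$$\mathbb E\langle\hat w,w^*\rangle\ge1-3\eta-O(\sqrt{d/q}).$$

*Proof.* Apply Proposition 2 to the empirical distribution. It gives $\langle c,w^*\rangle\ge1-3\hat L(w^*)-\frac94\Delta$. Now use $\mathbb E[\hat w\mid c]=c$, the bound $\mathbb E\hat L(w^*)\le\eta$, and Fact 3. ∎

*Remark 1 (Stateful servers).* The quantity $\Delta$ does not involve the answers. Theorem 1 therefore holds even if the server reads all $q$ queries first, provided that it errs on an expected fraction of at most $\eta$.

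*Remark 2 (Query complexity).* Once its coins are fixed, a $q$-query adversary has at most $2^q$ possible outputs. For uniform $w^*$, the subgaussian maximal inequality bounds its expected alignment by $\sqrt{2q\ln2/d}$. Linear dependence on $d$ is thus necessary for constant positive alignment.

We do not know how to perform Step 3 efficiently. It can be avoided at the price of more queries.

**Proposition 3.** *Fix $\xi>0$. There is an adversary that achieves expected alignment at least $1-3\eta-\xi$ against every defense with average budget $\eta$. It uses $\mathrm{poly}(d)$ queries, $\mathrm{poly}(d)$ real arithmetic operations and one $d\times d$ eigendecomposition. The polynomial depends on $\xi$.*

The proof is in Appendix A.2.

## 4 Defense Strategies

### 4.1 Voting among three halfspaces

For $0\le\eta\le1/3$, define
$$T(\eta)=\sqrt{1-\tfrac43\sin^2(\pi\eta)} .$$
In particular, $T(1/3)=0$.

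**Example 1 (Triangle defense).** Fix unit vectors $u_1,u_2,u_3$ with pairwise angles $2\pi\eta$. They exist if $d\ge3$ and $0<\eta\le1/3$, and also if $d=2$ and $\eta=1/3$. The server draws a uniformly random orthogonal matrix $R$ subject to $Ru_1=w^*$. It then answers with
$$g=\operatorname{maj}(f_{Ru_1},f_{Ru_2},f_{Ru_3}).$$

**Theorem 2.**

*(a) The triangle defense has strict budget $\eta$. For uniform $w^*$, every adversary has expected alignment at most $T(\eta)$, even if it is given $g$.*

*(b) For all $d\ge2$ and $\eta\ge0$, the defenses with average budget $\eta$ have value exactly $\max(1-3\eta,0)$.*

*Proof.* (a) Let $e_i$ be the probability that voter $i$ is outvoted. Voters $i$ and $j$ disagree exactly when one of them is outvoted. So $e_i+e_j=2\eta$ by Fact 1, and every $e_i$ equals $\eta$.

For uniform $w^*$, the matrix $R$ is Haar distributed. Every permutation of the $u_i$ is induced by an orthogonal map, so $(Ru_1,Ru_2,Ru_3)$ is exchangeable. The unordered triple determines $g$, and given this triple, $w^*$ is uniform among its members. The conditional expected alignment is therefore at most
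$$\Big\|\frac{u_1+u_2+u_3}3\Big\|=\sqrt{\frac{1+2\cos2\pi\eta}3}=T(\eta).$$

(b) With probability $\min(3\eta,1)$, deploy the triangle defense with parameter $1/3$. Otherwise, answer truthfully. This defense has average budget $\eta$. By (a), it limits expected alignment to $\max(1-3\eta,0)$. Theorem 1 and blind guessing give the reverse inequality. ∎

*Remark 3 (No secret rotation).* In the model of [4], fix one triangle, use its vote when $w^*$ is a vertex, and answer truthfully otherwise. Every unit vector has alignment at most $T(\eta)$ with some vertex. So no attack exceeds $T(\eta)$ on all targets with confidence above $2/3$.

### 4.2 Strict budgets

The defense in Theorem 2(b) spends its budget on a fraction of the deployments. A provider may instead require accuracy in every deployment. Define
$$J(\eta)=\sqrt{1-2(1-\eta)\sin^2(\pi\eta)} .$$
This function is positive for $\eta<1/3$ and vanishes at $1/3$.

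**Proposition 4.** *There is an absolute constant $\eta_0<1/3$ with the following property. Let $d\ge3$, let $0<\eta<1/3$, and let $g:\mathbb R^d\to[-1,1]$. Every $m$ in the convex hull of $\{u\in\mathbb S^{d-1}:L_g(u)\le\eta\}$ satisfies $\|m\|\ge J(\eta)$. If $d=3$ or $\eta\ge\eta_0$, then $\|m\|\ge T(\eta)$.*

The proof is in Appendix A.3.

**Theorem 3.** *Let $d\ge3$ and $0<\eta<\eta'<1/3$. There is an adversary that makes*
$$O\Big(\frac{d+\log(1/\delta)}{(\eta'-\eta)^2}\Big)$$
*queries and, against every defense with strict budget $\eta$, achieves alignment at least $J(\eta')$ with probability $1-\delta$. If $d=3$ or $\eta'\ge\eta_0$, it achieves $T(\eta')$.*

*Consequently, the value for strict budget $\eta$ lies in $[J(\eta),T(\eta)]$. It equals $T(\eta)$ if $d=3$ or $\eta\ge\eta_0$.*

*Proof.* Put $\xi=(\eta'-\eta)/2$ and query independent Gaussian points. By Fact 3, with probability $1-\delta$ we have $|\hat L-L_g|\le\xi$ everywhere. Then the set $\hat U=\{u:\hat L(u)\le\eta+\xi\}$ contains $w^*$ and lies in $\{L_g\le\eta'\}$.

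Let $c$ be the shortest vector in the closed convex hull of $\hat U$, and output $c/\|c\|$. Minimality gives $\langle c,w^*\rangle\ge\|c\|^2$, so the alignment is at least $\|c\|$. Proposition 4 bounds $\|c\|$ from below.

For the value, let $\eta'\downarrow\eta$ and $\delta\downarrow0$, and use Theorem 2(a). ∎

### 4.3 Model randomization

Call a defense a *model randomization* if $g=\mathbb E_{w\sim\rho}f_w$ for some distribution $\rho$ on the sphere. The distribution may itself be drawn at deployment. After normalizing the weights, this covers the defense of [1] with any covariance.

**Theorem 4.** *For all $d\ge2$ and $\eta\ge0$, the model randomizations with average budget $\eta$ have value exactly $\max(1-2\eta/\alpha,0)$.*

*Proof.* For the attack, query independent Gaussian points and form
$$v=\sqrt{\pi/2}\cdot\frac1q\sum_i y_ix_i .$$
Given $\rho$, this vector has mean $\bar w=\mathbb E_\rho w$, and $\mathbb E\|v-\bar w\|^2\le\pi d/(2q)$. Project $v$ onto the unit ball, which cannot increase its distance from $\bar w$. Then apply Step 4 of Algorithm 1. By Facts 1 and 2,
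$$\langle\bar w,w^*\rangle=\mathbb E_\rho\cos\theta(w,w^*)\ge1-\tfrac2\alpha L_g(w^*).$$
The expected alignment is thus at least $1-2\eta/\alpha-O(\sqrt{d/q})$. Guessing gives $0$.

For the defense, we may assume $\eta\le\alpha/2$. Put $p=\pi\eta/\theta_*$, which is at most $1/(1-\cos\theta_*)<1$. With probability $p$, deploy $f_w$ for a uniform $w$ at angle $\theta_*$ from $w^*$. Otherwise, take $w=w^*$. The expected error rate is $\eta$. For uniform $w^*$, orthogonal invariance gives
$$\mathbb E[w^*\mid w]=\big(1-p(1-\cos\theta_*)\big)w=(1-2\eta/\alpha)\,w .$$
This bounds the expected alignment even of an adversary who knows $w$. ∎

*Remark 4 (Averaging does not suffice in general).* Suppose the server flips the label exactly when $|\langle w^*,x\rangle|>\sqrt{2\ln2}$. Its error rate is below $0.24$, yet $\mathbb E[yx]=0$. Algorithm 1 still achieves expected alignment above $0.28$ for large $q$.

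## 5 Discussion

### 5.1 What is protected

The triangle defense hides the weight vector. It does not prevent a client from imitating the server, and a copy of $g$ has error only $\eta$. Our impossibility results concern adversaries who must output a halfspace, which is the setting of the geometric error in [4].

That paper also mentions answering with a model from another hypothesis class. Theorems 2 and 4 show that this is necessary for optimality whenever the average budget lies in $(0,\alpha/2)$.

### 5.2 Limitations

1. We treat only homogeneous halfspaces with Gaussian honest inputs.
2. For strict budgets with $d\ge4$ and $\eta<\eta_0$, the exact value remains open. We conjecture that it is $T(\eta)$. The sines of the angles in our two bounds differ by a factor $\sqrt{3(1-\eta)/2}<1.23$. We have not computed $\eta_0$.
3. We do not claim that the query bounds depend optimally on the slack $\xi$ or $\eta'-\eta$.

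## 6 Related Work

*1. Model extraction.* Lowd and Meek [11] and Tramèr et al. [13] gave extraction attacks, and our formulation follows [4]. Ghazi, Manurangsi and Steinke [8] study general accurate servers, including stateful ones. They show that empirical risk minimization attains error $2\eta+o(1)$, and they construct defenses based on computational hardness. Our defenses are unconditional.

*2. Adversarial label noise.* Efficient halfspace learners attain error $O(\eta)$ for small $\eta$ [2, 14], and Plan and Vershynin [12] analyze linear estimators under bit flips. These works do not give sharp constants. Blanc [3] attains the optimal prediction error $\eta$ with improper randomized hypotheses, and shows that mixtures of proper hypotheses cannot do so in general. Converting such a predictor to a halfspace by the triangle inequality again gives $2\eta$. Our use of minimax in Proposition 2 parallels his. The dimension reduction in Proposition 3 follows the idea of Diakonikolas et al. [6].

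*3. Spherical geometry.* Jung's theorem bounds the radius of a set by its diameter. The case $d=3$ of Proposition 4 is essentially its spherical form [7]. In high dimension, the diameter alone gives only the threshold $1/4$. Our second-moment step is the argument behind the Johnson bound in coding theory. The identity it uses is a form of the hemisphere Stolarsky principle [10]. The Bessel step in Lemma 1 follows the usual proof of Pearson's skewness–kurtosis inequality. We know of no earlier statement of Proposition 1.

## 7 Conclusions

Under Gaussian inputs, reducing the extraction of a halfspace's weights to guessing costs an error rate of exactly one third. With an average budget, the whole trade-off is linear. It is attained by a vote of three halfspaces, and model randomization cannot attain it. The main remaining question is whether the triangle is optimal for every strict budget in all dimensions $d\ge4$.

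## References

[1] I. Alabdulmohsin, X. Gao, X. Zhang. Adding robustness to support vector machines against adversarial reverse engineering. CIKM, 2014.

[2] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. JACM, 2017.

[3] G. Blanc. Robust learning with optimal error. arXiv:2604.02555.

[4] V. Chandrasekaran, K. Chaudhuri, I. Giacomelli, S. Jha, S. Yan. Exploring connections between active learning and model extraction. arXiv:1811.02054.

[5] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[6] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT, 2021.

[7] B. Dekster. The Jung theorem for spherical and hyperbolic spaces. Acta Math. Hungar., 1995.

[8] B. Ghazi, P. Manurangsi, T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912.

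[9] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. JACM, 1995.

[10] D. Bilyk, F. Dai, R. Matzke. Stolarsky principle and energy optimization on the sphere. arXiv:1611.04420.

[11] D. Lowd, C. Meek. Adversarial learning. KDD, 2005.

[12] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. IEEE Trans. Inf. Theory, 2013.

[13] F. Tramèr, F. Zhang, A. Juels, M. Reiter, T. Ristenpart. Stealing machine learning models via prediction APIs. USENIX Security, 2016.

[14] S. Yan, C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. NIPS, 2017.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

Write $t=\langle u,u'\rangle$ and $Q(t)=(1-t^2)(1+2t)$. We need two lemmas.

**Lemma 1.** *If $m=0$, then $\mathbb EQ(t)\ge0$.*

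*Proof.* Since $\mathbb Et=\|m\|^2=0$, the claim is that $\mathbb Et^2+2\,\mathbb Et^3\le1$.

Restrict to the span of the support of $\nu$. Choose coordinates in which $\Sigma=\mathbb E uu^\top$ is diagonal. Its entries $\sigma_i$ are positive and sum to $1$. Put $B_k=\mathbb E[u_k\,uu^\top]$. Then
$$\mathbb Et^2=\operatorname{tr}\Sigma^2,\qquad\mathbb Et^3=\sum_k\operatorname{tr}B_k^2,\qquad\operatorname{tr}B_k=\mathbb Eu_k=0 .$$

The functions $1$ and $u_i/\sqrt{\sigma_i}$ are orthonormal in $L^2(\nu)$. Bessel's inequality for the function $u_ju_k$ gives
$$\Sigma_{jk}^2+\sum_i\frac{(B_k)_{ij}^2}{\sigma_i}\le\mathbb E[u_j^2u_k^2].$$
Summing over $j$ and $k$,
$$\operatorname{tr}\Sigma^2+\sum_k\operatorname{tr}(\Sigma^{-1}B_k^2)\le1.\tag{1}$$

Let $B$ be symmetric with trace zero, and write $|B|=(B^2)^{1/2}$. Cauchy–Schwarz for the matrices $\Sigma^{1/2}$ and $\Sigma^{-1/2}|B|$ gives
$$(\operatorname{tr}|B|)^2\le\operatorname{tr}\Sigma\cdot\operatorname{tr}(\Sigma^{-1}B^2)=\operatorname{tr}(\Sigma^{-1}B^2).$$
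The positive and the negative eigenvalues of $B$ each have total absolute value $\frac12\operatorname{tr}|B|$. Hence $\operatorname{tr}B^2\le\frac12(\operatorname{tr}|B|)^2$. It follows that $\operatorname{tr}(\Sigma^{-1}B_k^2)\ge2\operatorname{tr}B_k^2$ for every $k$, and (1) gives the claim. ∎

**Lemma 2.** *Let $\beta=\frac{16}{27}-\frac8{3\sqrt3\,\pi}=0.1025\ldots$ Then $K(t)\le\frac{1+8t}9-\beta Q(t)$ on $[-1,1]$.*

*Proof.* Put $H(t)=\frac{1+8t}9-\beta Q(t)-K(t)$. Direct calculation gives $H(-\frac12)=H'(-\frac12)=H(1)=0$ and
$$H''(t)=\beta(2+12t)-\tfrac2\pi\,t(1-t^2)^{-3/2}.$$
For $0\le s<1$ we have $(1-s^2)^{-3/2}\ge1+\frac32s^2$, so
$$H''(-s)\ge2\beta-\big(12\beta-\tfrac2\pi\big)s+\tfrac3\pi s^3>\frac{1-3s+4s^3}5=\frac{(1+s)(1-2s)^2}5\ge0 .$$

On $[0,1)$, the function $H''$ is concave, starts positive and tends to $-\infty$. It therefore changes sign exactly once, at some $t_1$.

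Thus $H$ is convex on $[-1,t_1]$, where its double zero at $-\frac12$ makes it nonnegative. It is concave on $[t_1,1]$ and nonnegative at both endpoints, so it is nonnegative there too. ∎

*Proof of Proposition 1.* Put $\mu=\|m\|$, so that $\mathbb Et=\mu^2$.

Suppose first that $\mu\ge1/31$. Fact 2 and $\alpha>7/8$ give $\mathbb EK(t)\le(1+7\mu^2)/8$. This suffices, because
$$\frac{(1+2\mu)^2}9-\frac{1+7\mu^2}8=\frac{(31\mu-1)(1-\mu)}{72}\ge0 .$$

Suppose next that $\mu<1/31$. Add to $\nu$ an atom of mass $\mu$ at $-m/\mu$ and normalize, adding nothing if $\mu=0$. The resulting distribution has mean zero. Since $Q\le2$ and $Q(1)=0$, Lemma 1 applied to it gives $\mathbb EQ(t)+4\mu\ge0$ for the original $\nu$. By Lemma 2,
$$\mathbb EK(t)\le\frac{1+8\mu^2}9+4\beta\mu=\frac{(1+2\mu)^2}9-\frac{4\mu}9\,(1-\mu-9\beta).$$
The last factor is positive, because $9\beta<0.93<30/31$. ∎

### A.2 Proof of Proposition 3

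We may assume $\xi<1$, and it suffices to lose $O(\xi)$ in alignment. Condition on $g$ and put $A(u)=\mathbb E[gf_u]=1-2L_g(u)$. Proposition 2 with $\Delta=0$ gives a vector $c^*$ in the unit ball with
$$\langle c^*,u\rangle\ge\tfrac32A(u)-\tfrac12\quad\text{for all }u\in\mathbb S^{d-1}.\tag{2}$$

*Estimation.* Let $a_j$ be the orthonormal Hermite coefficients of the sign function. Then $a_0=0$ and $\sum a_j^2=1$. Let $G_j=\mathbb E[g(x)H_j(x)]$, where $H_j$ is the normalized symmetric Hermite tensor. We have
$$A(u)=\sum_ja_j\langle G_j,u^{\otimes j}\rangle,\qquad\sum_j\|G_j\|^2\le1 .$$
Choose $k=k(\xi)$ with $\sum_{j>k}a_j^2\le\xi^2$.

For $1\le j\le k$, let $\hat G_j$ be the average of $yH_j(x)$ over $q=\lceil\binom{d+k}k\xi^{-3}\rceil$ Gaussian queries. The expected total squared error is at most $\binom{d+k}k/q$. So with probability $1-\xi$ it is at most $\xi^2$, and we assume this event. Then
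$$\hat A(v)=\sum_{j=1}^ka_j\langle\hat G_j,v^{\otimes j}\rangle$$
is within $2\xi$ of $A$ on the sphere.

*Dimension reduction.* Flatten $\hat G_j$ into a $d\times d^{j-1}$ matrix, and put $N=\sum_j\hat G_j\hat G_j^\top$. Then $\operatorname{tr}N\le4$. For $v,v'$ in the unit ball, telescoping and Cauchy–Schwarz give
$$|\hat A(v)-\hat A(v')|\le k\sqrt{(v-v')^\top N(v-v')}.$$
Let $W$ be spanned by the eigenvectors of $N$ with eigenvalue above $(\xi/k)^2$, and let $\Pi$ project onto $W$. Then $\dim W\le4k^2/\xi^2$, and $|A(u)-\hat A(\Pi u)|\le3\xi$ on the sphere.

*Search.* Averaging (2) over the unit vectors $u$ and $2\Pi u-u$ gives
$$\langle\Pi c^*,\Pi u\rangle\ge\tfrac32\hat A(\Pi u)-\tfrac12-\tfrac92\xi .$$
The function $\hat A$ is $2k$-Lipschitz on the ball. Search a $\xi$-net of the unit ball of $W$, testing each candidate against a $(\xi/k)$-net of $\Pi\mathbb S^{d-1}$. The sizes of both nets are bounded in terms of $\xi$ alone.

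The search finds $c\in W$ that satisfies the last display in place of $\Pi c^*$, up to a further $O(\xi)$. Hence $\langle c,u\rangle\ge1-3L_g(u)-O(\xi)$ for all $u$. Finish with Step 4 of Algorithm 1.

If $\operatorname{tr}N>4$ or the search fails, output a guess. The excluded event changes the expected alignment by $O(\xi)$. ∎

### A.3 Proof of Proposition 4

Write $m$ as the mean of a finitely supported distribution $\nu$ on $\{L_g\le\eta\}$. Put $\theta_0=2\pi\eta$. By Fact 1 and the triangle inequality, any two support points are at angle at most $\theta_0$.

**Step 1: the general bound.** Let $h(\theta)=(1-\cos\theta)/\theta$. Its derivative is
$$h'(\theta)=\frac{\sin\theta\,(\theta-\tan(\theta/2))}{\theta^2}.$$
This is positive on $(0,2\pi/3]$ and tends to $1/2$ at $0$. So there is an absolute $c_0>0$ such that, on $[0,\theta_0]$,
$$\psi(\theta):=\frac\theta{\theta_0}-\frac{1-\cos\theta}{1-\cos\theta_0}=\frac{\theta\,(h(\theta_0)-h(\theta))}{1-\cos\theta_0}\ge c_0\,\theta(\theta_0-\theta).\tag{3}$$

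For independent $u,u'\sim\nu$, put $\zeta=\mathbb E\psi(\theta(u,u'))\ge0$. Let
$$M(x)=\tfrac12\big(1-|\mathbb E_uf_u(x)|\big)$$
be the weight of the minority at $x$, and put $V=M(1-M)$.

Since $|g|\le1$, we have $\mathbb EM\le\mathbb E_\nu L_g\le\eta$. By Fact 1, $\mathbb E\theta(u,u')=2\pi\,\mathbb EV$. Therefore
$$1-\|m\|^2=\mathbb E[1-\cos\theta(u,u')]=2\sin^2(\pi\eta)\Big(\frac{\mathbb EV}\eta-\zeta\Big).\tag{4}$$

Jensen's inequality gives $\mathbb EV\le\eta(1-\eta)$, so $\|m\|\ge J(\eta)$. Moreover, $1-J(\eta)^2=2\pi\eta(1-\eta)h(2\pi\eta)$ is strictly increasing and equals $1$ at $\eta=1/3$. Hence $J(\eta)>0$.

By (4), the bound $\|m\|\ge T(\eta)$ is equivalent to
$$\mathbb EV/\eta-\zeta\le2/3.\tag{5}$$

**Step 2: dimension three.** We may replace $m$ by the shortest vector in the convex hull of the support. It is nonzero by Step 1, so it lies in a supporting plane of that hull. By Carathéodory's theorem, we may then take $\nu$ to have at most three atoms. Thus
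$$\mathbb EV/\eta=\mathbb E\theta(u,u')/\theta_0\le\Pr[u\ne u']\le2/3,$$
which proves (5).

**Step 3: a counterexample must be close to a triangle.** Now let $d$ be arbitrary, and let $\xi=1/3-\eta$ be below a sufficiently small absolute constant. Suppose that (5) fails. Then $\zeta<\xi$, because $\mathbb EV/\eta\le1-\eta$. Also $\|m\|<T(\eta)=O(\sqrt\xi)$.

Call a support point $a$ *good* if $\mathbb E_u\psi(\theta(a,u))\le10\zeta$. By Markov's inequality, the good points have mass at least $0.9$. Put
$$R_a=\{u:\theta(a,u)\ge\theta_0-\sqrt\xi\}.$$
For good $a$, inequality (3) shows that the points with $\sqrt\xi<\theta(a,u)<\theta_0-\sqrt\xi$ have mass $O(\sqrt\xi)$. Consequently,
$$\langle a,m\rangle=1-\tfrac32\nu(R_a)+O(\sqrt\xi),$$
and so $\nu(R_a)=\frac23+O(\sqrt\xi)$.

We can therefore choose good points $a_1$, $a_2\in R_{a_1}$ and $a_3\in R_{a_1}\cap R_{a_2}$. Their pairwise angles are $2\pi/3+O(\sqrt\xi)$. Hence $s=a_1+a_2+a_3$ satisfies $\|s\|^2=O(\sqrt\xi)$.

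For a support point $u$, let $a(u)$ be the nearest $a_i$. Then $\langle u,a(u)\rangle\ge-\|s\|/3$, so $\theta_0-\theta(u,a(u))\ge\pi/7$. By (3),
$$\|u-a(u)\|=O\Big(\sum_i\psi(\theta(u,a_i))\Big).$$
Since the $a_i$ are good,
$$\mathbb E_u\|u-a(u)\|=O(\zeta).\tag{6}$$

**Step 4: dissent from a unanimous triangle is rare.** We claim that, for every support point $u$,
$$\Pr_x[f_{a_1}=f_{a_2}=f_{a_3}\ne f_u]=O\big(\|s\|\,\|u-a(u)\|\big).\tag{7}$$
By symmetry, assume $a(u)=a_1$, and put $v=u-a_1$. On the event in (7),
$$|\langle a_1,x\rangle|+|\langle a_2,x\rangle|\le|\langle s,x\rangle|,\qquad|\langle a_1,x\rangle|\le|\langle v,x\rangle|.$$
If $s=0$ or $v=0$, the event has probability zero. Otherwise, write $x=x'+x''$, where $x'$ is the projection onto $\operatorname{span}(a_1,a_2)$, and put
$$Z=\frac{|\langle s,x''\rangle|}{\|s\|}+\frac{|\langle v,x''\rangle|}{\|v\|}.$$
Then $Z$ is independent of $x'$, and $\mathbb EZ^2\le4$.

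The angle between $a_1$ and $a_2$ is close to $2\pi/3$. So on the event,
$$\|x'\|=O(|\langle s,x\rangle|)\le O(\|s\|)\,(\|x'\|+Z).$$
For small $\xi$, this forces $\|x'\|\le Z$. Hence
$$|\langle a_1,x\rangle|\le2\|v\|Z,\qquad|\langle a_2,x\rangle|\le2\|s\|Z .$$
The pair $(\langle a_1,x\rangle,\langle a_2,x\rangle)$ has density $O(1)$ and is independent of $Z$. Conditioning on $Z$ gives probability $O(\|v\|\|s\|Z^2)$, and averaging proves (7).

**Step 5: the contradiction.** Let $\Omega$ be the set of $x$ on which $f_{a_1},f_{a_2},f_{a_3}$ are not unanimous. Exactly two of the three pairs disagree on $\Omega$, so $\Pr[\Omega]\le3\eta$.

On $\Omega$, use $V\le M/3+1/9$, which is the inequality $(M-1/3)^2\ge0$. Off $\Omega$, use $V\le M$. Together these give
$$\mathbb EV\le\tfrac13\mathbb EM+\tfrac19\Pr[\Omega]+\tfrac23\mathbb E[M\mathbf 1_{\Omega^c}]\le\tfrac23\eta+\tfrac23\mathbb E[M\mathbf 1_{\Omega^c}].$$
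Since $M(x)\le\nu\{u:f_u(x)\ne f_{a_1}(x)\}$, equations (6) and (7) bound the last expectation by $O(\|s\|\zeta)$. For sufficiently small $\xi$,
$$\mathbb EV/\eta\le\tfrac23+O(\xi^{1/4})\,\zeta\le\tfrac23+\zeta .$$
This is (5), a contradiction. No constant in Steps 3–5 depends on $d$, so neither does $\eta_0$. ∎
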